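\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Eset}{\boldsymbol{\mathcal{E}}}
\newcommand{\Cset}{\boldsymbol{\mathcal{C}}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\QED}{\QEDopen}

\title{\LARGE \bf A Short Proof of an LMI Condition for Data-Driven Stabilization\\ of Continuous-Time LTI Systems from Noisy Input--Output Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of a theorem of Bosso, Borghesi, Iannelli, Yi, and Notarstefano on continuous-time input--output models of known order.
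Given an energy bound on the filtered noise and interval excitation, the theorem states that a data-based linear matrix inequality (LMI) is feasible exactly when one gain quadratically stabilizes all non-minimal realizations consistent with the data, and that every solution yields a stabilizing output-feedback controller.
Our proof of necessity consists of (i) a dimension count and (ii) the maximization of a ratio of two quadratic forms.
It invokes no S-lemma, Petersen's lemma, Schur complement, or realization theorem.
It also dispenses with controllability of the plant and with distinct filter eigenvalues.
Finally, we show that, given the noise bound, each side of the equivalence implies interval excitation.
\end{abstract}

\section{Introduction}

Linear matrix inequalities (LMIs) built from measured trajectories have become a standard way to design controllers without a model.
With noisy measurements, such an LMI should certify every system that could have produced the data.
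One also wants it to be lossless, that is, feasible whenever a common quadratic certificate exists.
This second property is the harder one to prove.

For discrete-time systems, data-based LMIs were developed in \cite{depersis,informativity}.
Lossless conditions for noisy data were then obtained from matrix versions of the S-lemma \cite{slemma,qmi} and from Petersen's lemma \cite{bisoffi}.
The first route reduces the problem to the classical S-lemma, whose proofs are surveyed in \cite{polik}.
The second one writes the consistent systems as a matrix ellipsoid parameterized by contractions and then eliminates the contraction; a recent proof of the lemma it needs is in \cite[Lemma B.10]{lee}.

For continuous-time systems, input--output filters of the kind used in adaptive control \cite{narendra} remove the need for derivatives \cite{realizations,possieri}.
Bosso et al.\ \cite[Thm.~1]{source} combined these filters with the results of \cite{qmi} to obtain a lossless LMI for data affected by process and measurement noise.
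Their proof, the only one of that theorem known to us, draws on the realization theory of \cite{realizations}, on a description of linear images of matrix ellipsoids \cite[Thm.~3.4]{qmi}, and on the strict matrix S-lemma \cite[Thm.~4.10]{qmi}.
The later filter-free approach of \cite{wakaiki} also quotes the strict matrix S-lemma.

This paper proves \cite[Thm.~1]{source} in full from elementary linear algebra and compactness.
As there, the plant has known order, the filtered noise obeys a known energy bound, and the data are interval exciting.
The proof has three ingredients.
The Cayley--Hamilton theorem gives the true parameter.
A dimension count shows that every vector satisfying the scalar form of the noise bound lies on the graph of a consistent parameter.
Lastly, the maximum of a ratio of two quadratic forms is the factor by which a common Lyapunov matrix must be scaled to solve the LMI, because a quadratic form that has a local minimum is nonnegative everywhere.

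Section \ref{sec:problem} describes the setting, and Section \ref{sec:main} proves the theorem.
Section \ref{sec:excitation} shows that the excitation assumption is redundant.
Section \ref{sec:remarks} compares the argument with earlier ones and credits its classical sources, and Section \ref{sec:conclusion} closes the paper.
The Appendix contains three short auxiliary proofs.

\subsubsection*{Notation}
The symbols $I_j$, $\otimes$, and $|\cdot|$ stand for the $j \times j$ identity, the Kronecker product, and the Euclidean norm, and $\col(\cdot)$ stacks its arguments vertically.
The relations $\succ$, $\prec$, $\succeq$, $\preceq$ refer to the definiteness order on symmetric matrices.
A matrix is Hurwitz if its eigenvalues have negative real parts.

\section{Problem Statement}\label{sec:problem}

Following \cite{source}, we represent an input--output model of known order $n$ as
\begin{equation}\label{eq:plant}
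\dot{x} = Ax + Bu + Ew, \qquad y = Cx + v,
\end{equation}
with state $x \in \R^{np}$, input $u \in \R^m$, output $y \in \R^p$, noise signals $w \in \R^q$ and $v \in \R^p$, and
\begin{equation}\label{eq:AC}
A = \begin{bmatrix}
0 & \cdots & 0 & -A_0\\
I_p & & & -A_1\\
& \ddots & & \vdots\\
& & I_p & -A_{n-1}
\end{bmatrix}\!, \quad
C = \begin{bmatrix} 0 \; \cdots \; 0 \;\; I_p \end{bmatrix}\!.
\end{equation}
The blocks $A_i \in \R^{p \times p}$ and the matrix $B$ are unknown.
One experiment, with unknown $x(0)$ and integrable $u$, $w$, $v$, provides $u(t)$ and $y(t)$ for $t \in [0, T]$, where $T > 0$.

Algorithm \ref{alg} is the design of \cite{source}.
It uses the dimension $\mu \coloneqq n(p+m)$, the matrix $J \coloneqq [\,0 \;\; I_\mu\,] \in \R^{\mu \times (n+\mu)}$, and the following LMI in $P = P^\top \succ 0$ and $Q$:
\begin{equation}\tag{$\mathcal{S}$}\label{eq:LMI}
\int_0^T \! \begin{bmatrix} Ly\\ -\zeta \end{bmatrix}\!\begin{bmatrix} Ly\\ -\zeta \end{bmatrix}^\top \!\! \dd\tau
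- \begin{bmatrix} L\Delta L^\top + \Xi & PJ\\ J^\top P & 0 \end{bmatrix} \succ 0,
\end{equation}
where $\Xi \coloneqq FP + PF^\top + GQ + Q^\top G^\top$.
We want to characterize the feasibility of \eqref{eq:LMI} and to show that each solution stabilizes the plant, in the sense that
\begin{equation}\label{eq:closed}
\begin{bmatrix} A & BK\\ LC & F + GK \end{bmatrix},
\end{equation}
the state matrix of the loop \eqref{eq:plant}, \eqref{eq:controller}, is Hurwitz.

\begin{algorithm}[t]
\caption{Filter-Based Design of \cite{source}}\label{alg}
\begin{algorithmic}
\State \textbf{Tuning.} Choose $\Delta \in \R^{p \times p}$, $\Delta \succeq 0$, and a controllable pair $(\Lambda, \Gamma)$ with $\Lambda \in \R^{n \times n}$ Hurwitz and $\Gamma \in \R^n$.
Define $F$, $L \in \R^{\mu \times p}$, and $G \in \R^{\mu \times m}$ by
\begin{equation}\label{eq:FGL}
F \coloneqq I_{p+m} \otimes \Lambda, \qquad [\,L \;\; G\,] \coloneqq I_{p+m} \otimes \Gamma.
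\end{equation}
\State \textbf{Filtering.} Set $\zeta \coloneqq \col(\chi, \hat{z})$, where $\chi(t) \coloneqq e^{\Lambda t}\Gamma$ and
\begin{equation}
\hat{z}(t) \coloneqq \int_0^t e^{F(t-\tau)}\big(Ly(\tau) + Gu(\tau)\big)\dd\tau.
\end{equation}
\State \textbf{Gain.} Solve \eqref{eq:LMI} for $P \in \R^{\mu \times \mu}$ and $Q \in \R^{m \times \mu}$, and set $K \coloneqq QP^{-1}$.
\State \textbf{Controller.} Apply
\begin{equation}\label{eq:controller}
\dot{x}_{\mathrm{c}} = (F + GK)x_{\mathrm{c}} + Ly, \qquad u = Kx_{\mathrm{c}}.
\end{equation}
\end{algorithmic}
\end{algorithm}

\section{A Direct Proof of Data-Driven Stabilization}\label{sec:main}

We first identify the true parameter (Section \ref{sec:realization}) and relate it to the closed loop (Section \ref{sec:loop}).
We then describe the consistent parameters as subspaces (Section \ref{sec:consistent}) and prove the theorem (Section \ref{sec:theorem}).

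\subsection{Non-Minimal Realization from Impulse Responses}\label{sec:realization}

Let $\mathcal{D}_\lambda(s) = s^n + \lambda_{n-1}s^{n-1} + \dots + \lambda_0$ be the characteristic polynomial of $\Lambda$, and set
\begin{equation}\label{eq:R}
\begin{split}
R &\coloneqq \col(\lambda_0 I_p - A_0, \dots, \lambda_{n-1}I_p - A_{n-1}),\\
\tilde{\Lambda} &\coloneqq A - RC.
\end{split}
\end{equation}
By \eqref{eq:AC}, $\tilde{\Lambda} = \Lambda_{\mathrm{c}} \otimes I_p$, where $\Lambda_{\mathrm{c}}$ is a companion matrix of $\mathcal{D}_\lambda$.
Hence $\tilde{\Lambda}$ is Hurwitz and $\mathcal{D}_\lambda(\tilde{\Lambda}) = 0$.
The filtered noise is
\begin{equation}\label{eq:d}
d(t) \coloneqq v(t) + C\int_0^t e^{\tilde{\Lambda}(t-\tau)}\big(Ew(\tau) - Rv(\tau)\big)\dd\tau.
\end{equation}
The next lemma is proved in Appendix \ref{app:regression}.

\begin{lemma}\label{lem:regression}
There is a unique $H \in \R^{p \times \mu}$ such that
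\begin{equation}\label{eq:H}
He^{Ft}[\,L \;\; G\,] = Ce^{\tilde{\Lambda}t}[\,R \;\; B\,] \quad \text{for all } t \geq 0.
\end{equation}
Moreover, for some $H_0 \in \R^{p \times n}$, the matrix $\Theta^\star \coloneqq [\,H_0 \;\; H\,]$ satisfies $y = \Theta^\star\zeta + d$ on $[0, T]$.
\end{lemma}

\begin{remark}
Our $H$ and $d$ are those of \cite{source}.
There, $H = C\Pi$ for a matrix $\Pi$ with $\Pi(F + LH) = A\Pi$, $\Pi G = B$, and $A - \Pi LC = \tilde{\Lambda}$.
Since $C$ has full row rank, the last identity gives $\Pi L = R$, which turns the definition of $d$ in \cite{source} into \eqref{eq:d}.
The first identity then reads $\Pi F = \tilde{\Lambda}\Pi$, so $C\Pi$ satisfies \eqref{eq:H}.
We never use $\Pi$ below.
\end{remark}

\subsection{Stability of the Closed Loop}\label{sec:loop}

Identity \eqref{eq:H} is also all that is needed to pass from the realization $(F + LH, G, H)$ to the plant; see Appendix \ref{app:loop}.

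\begin{lemma}\label{lem:loop}
If $F + LH + GK$ is Hurwitz, then so is \eqref{eq:closed}.
\end{lemma}

\subsection{Consistent Parameters as Subspaces}\label{sec:consistent}

The following are Assumptions 2 and 3 of \cite{source}.

\begin{assumption}\label{hyp:noise}
$\int_0^T d\, d^\top \dd\tau \preceq \Delta$.
\end{assumption}

\begin{assumption}\label{hyp:excitation}
$Z \coloneqq \int_0^T \zeta\zeta^\top \dd\tau \succ 0$.
\end{assumption}

The parameters $\Theta \in \R^{p \times (n+\mu)}$ consistent with the data form the set
\begin{equation}\label{eq:E}
\Eset \coloneqq \Big\{\Theta : \int_0^T (y - \Theta\zeta)(y - \Theta\zeta)^\top \dd\tau \preceq \Delta\Big\}.
\end{equation}
Since $\zeta$ is continuous, Lemma \ref{lem:regression} and Assumption \ref{hyp:noise} show that $y$ is square integrable and that $\Theta^\star \in \Eset$.

For $c \in \R^p$ and $b \in \R^{n+\mu}$, define the quadratic form
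\begin{equation}\label{eq:phi}
\varphi(c, b) \coloneqq c^\top \Delta c - \int_0^T (c^\top y - b^\top \zeta)^2 \dd\tau.
\end{equation}
By \eqref{eq:E}, $\Theta \in \Eset$ if and only if $\varphi \geq 0$ on the $p$-dimensional subspace $V_\Theta \coloneqq \{(c, \Theta^\top c) : c \in \R^p\}$.
These subspaces fill the whole cone $\{\varphi \geq 0\}$.

\begin{lemma}\label{lem:graph}
Let Assumptions \ref{hyp:noise} and \ref{hyp:excitation} hold.
If $\varphi(c, b) \geq 0$, then $b = \Theta^\top c$ for some $\Theta \in \Eset$.
\end{lemma}

\begin{proof}
Let $\eta \coloneqq (c, b)$.
If $\eta \in V_{\Theta^\star}$, take $\Theta = \Theta^\star$.
Otherwise, let $U$ consist of the vectors of $V_{\Theta^\star}$ that are orthogonal to $\eta$ for the symmetric bilinear form of $\varphi$.
This is one linear constraint, so $V \coloneqq U \oplus \R\eta$ has dimension at least $p$.
Also, $\varphi \geq 0$ on $V$, because
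\begin{equation*}
\varphi(\nu + t\eta) = \varphi(\nu) + t^2\varphi(\eta) \geq 0 \quad \text{for } \nu \in U,\; t \in \R.
\end{equation*}
On the other hand, $\varphi(0, b') = -b'^\top Z b' < 0$ for $b' \neq 0$.
The projection of $V$ onto the first component $\R^p$ is therefore injective, and hence bijective.
Thus $V = V_\Theta$ for some $\Theta$, with $\Theta \in \Eset$ and $\eta \in V_\Theta$.
\end{proof}

\subsection{Data-Driven Stabilization via a Ratio of Quadratic Forms}\label{sec:theorem}

For a gain $K$, let $F_\Theta \coloneqq F + L\Theta J^\top + GK$, and define
\begin{equation}\label{eq:C}
\Cset(P, K) \coloneqq \{\Theta : F_\Theta P + PF_\Theta^\top \prec 0\}.
\end{equation}
We can now state \cite[Thm.~1]{source}.
The original also assumes that $(A, B)$ is controllable and that $\Lambda$ has distinct eigenvalues; we need neither.

\begin{theorem}\label{thm:main}
In the setting of Algorithm \ref{alg}, under Assumptions \ref{hyp:noise} and \ref{hyp:excitation}, the following are equivalent:
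\begin{enumerate}
\item $\Eset \subseteq \Cset(P, K)$ for some $P = P^\top \succ 0$ and $K \in \R^{m \times \mu}$.
\item The LMI \eqref{eq:LMI} has a solution $(P, Q)$.
\end{enumerate}
For every such solution, $K = QP^{-1}$ makes both $F + LH + GK$ and the closed-loop matrix \eqref{eq:closed} Hurwitz.
\end{theorem}

\begin{proof}
Given $P = P^\top \succ 0$ and $K$, consider the quadratic forms in $\xi = (a, b) \in \R^\mu \times \R^{n+\mu}$
\begin{equation*}
\begin{split}
f(\xi) &\coloneqq -2a^\top(F + GK)Pa - 2a^\top PJb,\\
g(\xi) &\coloneqq \varphi(L^\top a, b).
\end{split}
\end{equation*}
For $\beta > 0$, the left-hand side of \eqref{eq:LMI} evaluated at $(\beta P, \beta KP)$ is the matrix of the form $\beta f - g$.
Also, for every $\Theta$,
\begin{equation}\label{eq:key}
f(a, \Theta^\top L^\top a) = -a^\top(F_\Theta P + PF_\Theta^\top)a.
\end{equation}

\textbf{2} $\implies$ \textbf{1}:
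With $K = QP^{-1}$, the form $f - g$ is positive definite.
For $\Theta \in \Eset$ and $a \neq 0$, we thus have $f > g \geq 0$ at $(a, \Theta^\top L^\top a)$.
By \eqref{eq:key}, $\Theta \in \Cset(P, K)$.
In particular, $F_{\Theta^\star} = F + LH + GK$ satisfies a strict Lyapunov inequality and is Hurwitz.
Lemma \ref{lem:loop} then gives the last claim of the theorem.

\textbf{1} $\implies$ \textbf{2}:
Let $\xi = (a, b) \neq 0$ satisfy $g(\xi) \geq 0$.
Lemma \ref{lem:graph} gives $b = \Theta^\top L^\top a$ with $\Theta \in \Eset$.
Hence $a \neq 0$, and $f(\xi) > 0$ by \eqref{eq:key}.

It follows that $g$ is negative on the compact set $\{|\xi| = 1,\ f(\xi) \leq 0\}$, so $g < -\varepsilon$ on that set for some $\varepsilon > 0$.
Put $g_\varepsilon(\xi) \coloneqq g(\xi) + \varepsilon|\xi|^2$.
Then $f > 0$ wherever $|\xi| = 1$ and $g_\varepsilon(\xi) \geq 0$.
Moreover, $g_\varepsilon > 0$ at $(a, \Theta^{\star\top}L^\top a)$ for any $a \neq 0$.
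Therefore
\begin{equation}\label{eq:beta}
\beta \coloneqq \max\Big\{\frac{g_\varepsilon(\xi)}{f(\xi)} : |\xi| = 1,\ g_\varepsilon(\xi) \geq 0\Big\}
\end{equation}
is positive and is attained at some $\xi_0$ with $g_\varepsilon(\xi_0) > 0$.

The quadratic form $h \coloneqq \beta f - g_\varepsilon$ vanishes at $\xi_0$.
By \eqref{eq:beta} and homogeneity, it is nonnegative on the open set $\{g_\varepsilon > 0\}$, which contains $\xi_0$.
For any $\xi$ and all small $t \neq 0$, the parallelogram law gives
\begin{equation*}
2t^2 h(\xi) = h(\xi_0 + t\xi) + h(\xi_0 - t\xi) \geq 0.
\end{equation*}
Thus $\beta f(\xi) - g(\xi) \geq \varepsilon|\xi|^2$ for all $\xi$, and $(\beta P, \beta KP)$ solves \eqref{eq:LMI}.
\end{proof}

\section{Necessity of Interval Excitation}\label{sec:excitation}

Assumption \ref{hyp:excitation} entered only through Lemma \ref{lem:graph}.
The following complement, proved in Appendix \ref{app:excitation}, removes it.

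\begin{proposition}\label{prop:excitation}
Under Assumption \ref{hyp:noise}, each of the statements 1) and 2) of Theorem \ref{thm:main} implies $Z \succ 0$.
Consequently, Theorem \ref{thm:main} holds under Assumption \ref{hyp:noise} alone.
\end{proposition}

\section{Remarks on Earlier Proofs}\label{sec:remarks}

\subsection{What the Argument Replaces}

Lemmas \ref{lem:regression} and \ref{lem:loop} replace Lemmas 1 and 2 of \cite{source}.
Those rest on \cite[Thms.~3 and 4]{realizations}, a change to observer canonical form, and a separate matrix equation for the free response.
Here one application of the Cayley--Hamilton theorem handles the free and the forced response together.

Lemma \ref{lem:graph} is applied at $c = L^\top a$, so the image of $\Eset$ under $L$ never has to be described.
This removes \cite[Thm.~3.4]{qmi} and the parameterization by matrix square roots and contractions on which it is based.
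No least-squares estimate is formed, and the case in which $\Eset$ has empty interior needs no separate treatment.

The last two paragraphs of the proof of Theorem \ref{thm:main} do the work of the S-lemma.
They use neither convexity of the joint range of two forms nor a separating hyperplane, and they produce the scaling of $P$ directly.

\subsection{Origin of the Ideas}

The algorithm and the theorem are due to \cite{source}.
Expressing the output through filtered inputs and outputs is classical \cite[Ch.~4]{narendra}, and the signal $\chi$ comes from \cite{realizations,source}.
The plan of reducing a matrix implication to a vector one, and the margin $\varepsilon$ obtained by compactness, appear in \cite[Thms.~7, 9, and 11]{slemma}.
The proof of Proposition \ref{prop:excitation} adapts the kernel argument of \cite[Thm.~13]{slemma}.

Lemma \ref{lem:graph} is an instance of a standard fact on indefinite inner products: a nonnegative vector lies in a maximal nonnegative subspace, and such subspaces are graphs \cite{bognar}.
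The existence of $\beta$ for the pair $(f, g)$ is the strict S-lemma, which goes back to Finsler and Yakubovich; see \cite{uhlig,polik}.
Formula \eqref{eq:beta} is a Rayleigh-quotient principle restricted to a cone.
We claim no priority for these facts.
Our contribution is their combination into a complete short proof of Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

We have proved the stabilization theorem of \cite{source} from the Cayley--Hamilton theorem, a dimension count, and one maximization over a compact set.
For plants of the form \eqref{eq:plant}, \eqref{eq:AC} and the filters of Algorithm \ref{alg}, the energy bound on the filtered noise is the only assumption needed.
Computing that bound for multi-output plants with measurement noise, a question raised in \cite{source}, is not addressed here.

\appendices
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:regression}}\label{app:regression}

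The vectors $\Gamma, \Lambda\Gamma, \dots, \Lambda^{n-1}\Gamma$ form a basis of $\R^n$.
For each $r \in \R^{np}$, there is thus a unique $W_r \in \R^{p \times n}$ with
\begin{equation*}
W_r\Lambda^k\Gamma = C\tilde{\Lambda}^k r, \qquad k = 0, \dots, n-1.
\end{equation*}
Since $\mathcal{D}_\lambda(\Lambda) = 0$ and $\mathcal{D}_\lambda(\tilde{\Lambda}) = 0$, both sides obey the same recurrence of order $n$, so they agree for all $k \geq 0$.
Comparing Taylor coefficients, $W_r$ is the unique matrix with $W_r\chi(t) = Ce^{\tilde{\Lambda}t}r$ for all $t \geq 0$.
By \eqref{eq:FGL}, $e^{Ft}[\,L \;\; G\,] = I_{p+m} \otimes \chi(t)$.
Hence \eqref{eq:H} holds exactly for $H = [\,W_{r_1} \; \cdots \; W_{r_{p+m}}\,]$, where $r_j$ is the $j$-th column of $[\,R \;\; B\,]$.

Set $H_0 \coloneqq W_{x(0)}$.
By \eqref{eq:R}, the plant reads $\dot{x} = \tilde{\Lambda}x + Ry + Bu + Ew - Rv$.
Variation of constants and \eqref{eq:H} give
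\begin{equation*}
\begin{split}
y(t) &= Ce^{\tilde{\Lambda}t}x(0) + \int_0^t \! Ce^{\tilde{\Lambda}(t-\tau)}(Ry + Bu)\dd\tau + d(t)\\
&= H_0\chi(t) + H\hat{z}(t) + d(t).
\end{split}
\end{equation*}
\hfill\QED

\subsection{Proof of Lemma \ref{lem:loop}}\label{app:loop}

Suppose that \eqref{eq:closed} has an eigenvector $\col(x, x_{\mathrm{c}})$ whose eigenvalue $s$ has nonnegative real part.
With $y \coloneqq Cx$ and $u \coloneqq Kx_{\mathrm{c}}$,
\begin{equation}\label{eq:eig}
(sI - \tilde{\Lambda})x = Ry + Bu, \quad (sI - F)x_{\mathrm{c}} = Ly + Gu.
\end{equation}
As $\tilde{\Lambda}$ and $F$ are Hurwitz, the Laplace transform of \eqref{eq:H} converges at $s$ and yields
\begin{equation*}
C(sI - \tilde{\Lambda})^{-1}[\,R \;\; B\,] = H(sI - F)^{-1}[\,L \;\; G\,].
\end{equation*}
Applying both sides to $\col(y, u)$ gives $y = Hx_{\mathrm{c}}$.
The second equation in \eqref{eq:eig} becomes $sx_{\mathrm{c}} = (F + LH + GK)x_{\mathrm{c}}$, so $x_{\mathrm{c}} = 0$.
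Then $y = 0$ and $u = 0$, and the first equation gives $x = 0$, a contradiction.
\hfill\QED

\subsection{Proof of Proposition \ref{prop:excitation}}\label{app:excitation}

Statement 2) implies $Z \succ 0$ because $Z$ is the lower right block of the left-hand side of \eqref{eq:LMI}.

Assume statement 1) and let $Zb = 0$, so that $b^\top\zeta = 0$ on $[0, T]$.
Since $\Gamma \neq 0$, we can pick $c$ with $Lc \neq 0$.
By \eqref{eq:E}, $\Theta^\star + tcb^\top \in \Eset$ for all $t \in \R$.
Hence, for all $a \neq 0$ and all $t$,
\begin{equation*}
a^\top F_{\Theta^\star}Pa + t\,(a^\top Lc)(a^\top PJb) < 0.
\end{equation*}
The product $(a^\top Lc)(a^\top PJb)$ therefore vanishes for every $a$, which forces $PJb = 0$.
Thus $b = \col(b_0, 0)$ with $b_0 \in \R^n$ and $b_0^\top e^{\Lambda t}\Gamma = 0$ on $[0, T]$.
Controllability of $(\Lambda, \Gamma)$ gives $b_0 = 0$, so $Z \succ 0$.

If $Z$ is singular, both statements are therefore false and \eqref{eq:LMI} has no solution.
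Otherwise, Theorem \ref{thm:main} applies.
\hfill\QED

\end{document}
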